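# Best-of-Both-Worlds Learning for Heavy-Tailed Markov Decision Processes with Unknown Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider episodic tabular Markov decision processes (MDPs) whose losses have a finite moment of some order in $(1,2]$. The best-of-both-worlds (BOBW) guarantees of Chen et al. (2026) and Zhao et al. (2027) require the learner to know this order and a bound on the moment. Their stochastic bounds also require a unique optimal action in every state. We show that a bound on the *lower* tail suffices, and that nonnegative losses need no tail information beyond an exponentially wide range for their scale. Our algorithm adapts to a different unknown order and scale at each state-action pair. It allows tied optimal actions and unknown transitions, and its bounds hold with high probability. Under a common moment bound, its adversarial regret improves on that of Zhao et al. by a factor of the horizon $H$, up to logarithms, and its stochastic regret is $\mathcal O(\log^2T)$. Lower bounds show that lower-tail information cannot be dispensed with, and that ties force both an additional gap term and a linear cost of corruption.

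## 1 Introduction

Costs such as delays and financial losses occasionally take very large values, and their variance may be infinite. Bubeck et al. (2013) model this in bandits by the condition $\mathbb E|Y|^\varepsilon\le\sigma$ with $\varepsilon\in(1,2]$. Zhuang & Sui (2021) study heavy tails in reinforcement learning.

A learner may also not know whether the loss distributions are fixed or chosen by an adversary. A BOBW algorithm has small worst-case regret in the second case and polylogarithmic regret in the first (Bubeck & Slivkins, 2012). For MDPs with bounded losses, such algorithms are due to Jin & Luo (2020), Jin et al. (2021) and Dann et al. (2023).

Chen et al. (2026) give the first BOBW algorithm for heavy-tailed MDPs. Zhao et al. (2027, Theorem 4.3) obtain sharper bounds by policy optimization and remove a truncated non-negativity condition. Both algorithms take $(\varepsilon,\sigma)$ as input, and both charge every state-action pair for the heaviest tail in the MDP. Adaptation to $(\varepsilon,\sigma)$ is impossible in general (Genalti et al., 2024), yet in bandits it is possible under truncated non-negativity (Chen et al., 2025). This raises the question of what a learner must know about the tails to obtain a BOBW guarantee in an MDP.

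**Table 1:** Assumptions of heavy-tailed BOBW algorithms.

| Work | Model | Tail information | Unique optimum | Guarantee |
|---|---|---|---|---|
| Chen et al. (2025) | Bandits | Truncated non-negativity | Required | Expectation |
| Chen et al. (2026) | MDPs | $(\varepsilon,\sigma)$, and a sign condition if transitions are unknown | Required | Expectation |
| Zhao et al. (2027) | MDPs | $(\varepsilon,\sigma)$ | Required | Expectation |
| Algorithm 1 | MDPs | A lower-tail bound, or truncated non-negativity | Not required | High probability |

**Challenges of BOBW Learning with Unknown Moments.** Our algorithm plans optimistically, tests its own regret, and switches to an adversarial learner if the test fails. There are three obstacles.

(i) *No upper confidence bounds.* An action may hide a rare large loss, so no action can be certified as good. We use only lower confidence bounds, maximized over clipping levels.

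(ii) *An unknown target rate.* The test cannot compare the regret with $T^{1/\varepsilon}$. Its threshold is instead a sum of clipping levels computed from the data. This sum never exceeds the correct rate by more than logarithmic factors. It is also large enough to prevent false alarms, because the planner is optimistic for a suitably clipped MDP.

(iii) *Fragility of optimism.* A few corrupted samples can make an optimistic planner abandon a good action. We replay past policies at all time scales, so that an episode $l$ steps in the past has weight $\mathcal O(1/l)$ in the planner's estimates.

**Table 2:** Main terms in the setting of Zhao et al. (2027), with $\sigma=1$ and unique optimal actions. Logarithms are omitted, $q=1/(\varepsilon-1)$, and $\omega=\sum_{\Delta(x)>0}\Delta(x)^{-q}$. Transition terms vanish for known transitions.

| Regime | Term | Zhao et al. (2027) | This paper |
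|---|---|---|---|
| Adv. | Heavy-tail | $H^{1+1/\varepsilon}(SA)^{1-1/\varepsilon}T^{1/\varepsilon}$ | $H^{1/\varepsilon}(SA)^{1-1/\varepsilon}T^{1/\varepsilon}$ |
| Adv. | Transition | $H^2S\sqrt{AT}$ | $HS\sqrt{AT}$ |
| Stoc. | Heavy-tail | $H^{q+1}\omega$ | $\omega+H^qS\Delta_{\min}^{-q}$ |
| Stoc. | Transition | $H^4S^2A/\Delta_{\min}$, plus a fractional term | $H^2S^2(A+H)/\Delta_{\min}$ |

**Main Results and Broader Implications.** Tables 1 and 2 summarize the comparison. To our knowledge, Theorems 4.1 and 4.2 are the first BOBW guarantees for MDPs with unknown moment parameters.

Some features of the theorem of Zhao et al. are not recovered.

- They treat a general self-bounding condition, with cost $\mathcal C^{1/\varepsilon}$ in the corruption $\mathcal C$. We treat corrupted stochastic losses at linear cost, which is unavoidable with ties.
- Our stochastic heavy-tail term is smaller than theirs when the gaps are comparable, but it can be larger by a factor of order $S/H$.
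- That term carries $\log^2T$ instead of $\log T$, and our adversarial bound also has more logarithms.
- Our adversarial learner solves a convex program over occupancy measures.

## 2 Preliminaries

The states form layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H=\{s_H\}$, and a fixed kernel $P$ moves between consecutive layers. There are $S$ states and $A$ actions. Let $\mathcal X$ be the set of nonterminal state-action pairs, and let $S_x$ be the size of the layer that follows $x$.

For a kernel $P'$ and a Markov policy $\pi$, let $\mu^{P',\pi}(x)$ be the probability of visiting $x$. Let $V^{P',\pi}(s;f)$ be the expected sum of $f:\mathcal X\to\mathbb R$ from $s$ onward. We omit $P'$ when it equals $P$, and $s$ when it equals $s_0$.

**Learning Protocol.** There are $T\ge2$ episodes, and $P$ may be known or unknown. Write $\mathbb E_t$ for expectation given the history before episode $t$. From this history, the environment chooses the law of a loss table $Y_t\in\mathbb R^{\mathcal X}$, whose coordinates may be dependent. The learner selects a policy, possibly at random, runs it, and observes its trajectory and the losses along it. Given the history, $Y_t$ is independent of the learner's draws and of the trajectory.

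Let $\mathbb I_t(x)$ indicate a visit to $x$, and put $\mu_t(x)=\mathbb E_t\mathbb I_t(x)$ and $\ell_t=\mathbb E_tY_t$. The regret against a deterministic policy $\pi$ is
$$\mathrm{Reg}_T(\pi)=\sum_{t=1}^T\langle\mu_t-\mu^\pi,\ell_t\rangle.\tag{1}$$
Zhao et al. bound the expectation of this quantity.

**Definition 2.1 (Heavy-tailed Losses).** *Each pair $x$ has constants $\varepsilon_x\in(1,2]$ and $L_x>0$, unknown to the learner, such that $\mathbb E_t|Y_t(x)|^{\varepsilon_x}\le L_x^{\varepsilon_x}$ almost surely for all $t$.*

Put $L=\max_xL_x$ and $\kappa_x=1-1/\varepsilon_x$. Let $[y]_B$ be the projection of $y$ onto $[-B,B]$. Define $m_t(x,B)=\mathbb E_t[Y_t(x)]_B$ and $v_t(x,B)=\mathbb E_t([Y_t(x)]_B^2)$. Definition 2.1 gives
$$|m_t(x,B)|\le L_x,\qquad|m_t(x,B)-\ell_t(x)|\le L_x^{\varepsilon_x}B^{1-\varepsilon_x},\qquad v_t(x,B)\le L_x^{\varepsilon_x}B^{2-\varepsilon_x}.\tag{2}$$

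The learner's only tail inputs are $\varepsilon_0\in(1,2]$ and $L_0>0$. Let $\psi(B)=L_0^{\varepsilon_0}B^{1-\varepsilon_0}$.

**Definition 2.2 (Tame Pairs and Policies).** *A pair $x$ is tame if, almost surely,*
$$m_t(x,B)\le\ell_t(x)+\psi(B)\qquad\text{for all }t\text{ and all }B\ge L_0.\tag{3}$$
*A deterministic policy $\pi$ is tame if every pair $(s,\pi(s))$ is tame.*

Taking $B=L_0$ shows that tame pairs have $\ell_t(x)\ge-2L_0$. Only the comparator will need to be tame. Each of the following conditions implies (3).

1. *Known moments:* $\mathbb E_t|Y_t(x)|^{\varepsilon_0}\le L_0^{\varepsilon_0}$. This is the assumption of Zhao et al.
2. *Known lower tail:* the same bound for the negative part $Y_t(x)_-$ only. Indeed, $[y]_B-y\le y_-^{\varepsilon_0}B^{1-\varepsilon_0}$.
3. *Truncated non-negativity* (Huang et al., 2022): $\mathbb E_t(Y_t(x)\mathbb 1\{|Y_t(x)|>M\})\ge0$ for all $M\ge0$. Indeed, $y-[y]_B=\int_B^\infty BM^{-2}y\,\mathbb 1\{|y|>M\}\,dM$.

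We assume $\varepsilon_x\le\varepsilon_0$ and $L_x\ge L_0$, which can be arranged by weakening Definition 2.1. We also assume $L\le2^TL_0$, which is used only in a union bound. Condition 3 includes all nonnegative losses and gives (3) for any inputs. In that case, $\varepsilon_0=2$ and $L_0=2^{-T/2}$ cover all orders and all scales in $[2^{-T/2},2^{T/2}]$.

For $f\ge0$, let $\|f\|=\sum_{h<H}\max_{x\in\mathcal S_h\times\mathcal A}f(x)$. Every value of $f$, under any kernel and policy, is at most $\|f\|$.

**Definition 2.3 (Stochastic Regime with Corruption).** *Fix a nominal loss law at each pair $x$, with mean $\ell(x)$. Let $\xi_t(x)$ be its Wasserstein-1 distance from the conditional law of $Y_t(x)$. The corruption is $\mathcal C=\sum_t\|\xi_t\|$. The stochastic regime is the case $\mathcal C=0$.*

Let $\Delta(s,a)=Q^\star(s,a)-V^\star(s)\ge0$ be the gaps of the MDP $(P,\ell)$, and let $\Delta_{\min}$ be the smallest positive gap. Ties are allowed. Put $\check\Delta(x)=\Delta(x)$ if $\Delta(x)>0$. Otherwise put
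$$\check\Delta(x)=\tfrac1H\min\{\Delta(x'):\ \Delta(x')>0,\ x\text{ is reachable from }x'\},\qquad\min\emptyset=\infty.$$

**Additional Notation.** For $\delta\in(0,1)$, let $\iota=c_0\log(SAT/\delta)$ and $J=\lceil\log_2T\rceil+3$. The absolute constants $c_0,c_1,c_2,c_3$ are chosen sufficiently large, in this order. The symbols $\lesssim$, $\asymp$ and $\mathcal O$ hide absolute constants, and $\widetilde{\mathcal O}$ also hides powers of $\iota$. As in Zhao et al., $\mathbb 1^U\{z\}$ equals $z$ if $P$ is unknown and $0$ otherwise. Finally,
$$\mathsf E=\mathbb 1^U\{HS\sqrt{AT}+H^2S^3A\}.$$

## 3 Algorithm

The algorithm has an optimistic phase and, after an alarm, a fallback phase. Each phase numbers its episodes from $1$ and uses only its own data. Let $N_t(x)$ be the number of visits to $x$ before episode $t$, and let $\widehat P_t$ be the empirical kernel.

**Transition Confidence Sets.** If $P$ is known, set $\mathcal P_t=\{P\}$. Otherwise, $\mathcal P_t$ consists of the kernels $P'$ such that
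$$|P'(s'|x)-\widehat P_\tau(s'|x)|\le c_1\Big(\sqrt{\widehat P_\tau(s'|x)\iota/N_\tau(x)}+\iota/N_\tau(x)\Big)\tag{4}$$
for all $\tau\le t$ and all $x,s'$ with $N_\tau(x)>0$. These sets are nested. If one is empty, the learner acts arbitrarily.

**Self-tuned Clipping Levels.** Let $\mathcal B=\{2^kL_0:k\ge0\}$. Define $B_t(x)$ as the smallest $B\in\mathcal B$ satisfying
$$B\ge L_0N_t(x)^{1/\varepsilon_0}\qquad\text{and}\qquad\sum_{\tau<t}\mathbb I_\tau(x)[Y_\tau(x)]_B^2\le10\iota B^2.\tag{5}$$
The second condition follows the self-tuning rule of Wang et al. (2021) and Genalti et al. (2024). Both conditions persist when $B$ increases. The level $B_t(x)$ is nondecreasing in $t$, and $\psi(B_t(x))\le B_t(x)/\max\{1,N_t(x)\}$.

**Lower Confidence Bounds.** For a sample $\mathcal D$ of size $N\ge1$, put
$$\widehat m(B)=\frac1N\sum_{y\in\mathcal D}[y]_B,\qquad\widehat w(B)=\frac1N\Big(\sqrt{\iota\textstyle\sum_{y\in\mathcal D}[y]_B^2}+\iota B\Big),$$
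$$\mathrm{LCB}_\gamma(\mathcal D,B')=\max\Big\{-2L_0,\ \max_{B\in\mathcal B,\,B\le B'}\big(\widehat m(B)-\gamma\widehat w(B)-\psi(B)\big)\Big\}.\tag{6}$$
The value is $-2L_0$ for an empty sample. It is also $-2L_0$ whenever $N\le\gamma\iota/3$, since then $\gamma\widehat w(B)\ge3B$.

**Multi-scale Replay.** In the optimistic phase, a planner produces a policy $\pi_t$ before each episode $t$. The learner then plays $\pi_{i_t}$ for a random $i_t\le t$. Each of the following labels is selected with probability $1/J$.

- *Recent-$k$*, for $0\le k\le J-3$: draw $i_t$ uniformly from $\{t-2^k+1,\dots,t\}$.
- *Audit-$j$*, for the at most two integers $j\ge0$ with $2^j<t\le2^{j+2}$: draw $i_t$ uniformly from $\{1,\dots,2^j\}$.

If no label is selected, or the drawn index is not positive, the episode is unlabeled and $i_t=t$.

**Optimistic Planning.** The sample $\mathcal D_t(x)$ contains the losses observed at $x$ in the episodes $\tau<t$ labeled recent-$\lfloor\log_2(t-\tau)\rfloor$. Set
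$$\underline\ell_t(x)=\mathrm{LCB}_{c_2}(\mathcal D_t(x),B_t(x)),\qquad\widetilde V_t(s)=\min_{\pi,\,P'\in\mathcal P_t}V^{P',\pi}(s;\underline\ell_t).\tag{7}$$
Backward induction yields a deterministic policy $\pi_t$ and a kernel that attain the minimum at all states. Write $\widetilde V_t=\widetilde V_t(s_0)$ and $\widehat L_t=\max_{i\le t,\,x}|\underline\ell_i(x)|$.

**Regret Test.** After episode $t\ge2$, let $W_t=\{\lfloor t/2\rfloor+1,\dots,t\}$ and $j=\lfloor\log_2\lfloor t/2\rfloor\rfloor$. Then $2^j\le|W_t|\le2^{j+1}$, and the label audit-$j$ is available throughout $W_t$. The sample $\mathcal D'_t(x)$ contains the losses observed at $x$ in the episodes of $W_t$ with this label. Set
$$\underline\ell'_t(x)=\mathrm{LCB}_{c_1}(\mathcal D'_t(x),B_{t+1}(x)),\qquad\widetilde V'_t=\min_{\pi,\,P'\in\mathcal P_t}V^{P',\pi}(\underline\ell'_t).$$
Given a corruption tolerance $\Theta\ge0$, an alarm is raised if
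$$\sum_{\tau\in W_t}\sum_x\mathbb I_\tau(x)[Y_\tau(x)]_{B_{t+1}(x)}-|W_t|\widetilde V'_t>c_3\iota^3\Big(\sum_xB_{t+1}(x)+\widehat L_t\mathsf E+\Theta\Big).\tag{8}$$

**Fallback FTRL Update.** The fallback runs follow-the-regularized-leader (FTRL) over $\mathcal K_t=\{\mu^{P',\pi}:P'\in\mathcal P_t,\ \pi\text{ Markov}\}$, which is a polytope (Jin et al., 2020). With $\beta_t(x)=4c_1\iota^2B_t(x)$, it computes
$$y_t=\arg\min_{y\in\mathcal K_t}\Big\{\Big\langle y,\sum_{\tau<t}g_\tau\Big\rangle+\sum_x\beta_t(x)\log\frac2{y(x)+1/T}\Big\}\tag{9}$$
and plays the policy $\pi_t$ induced by $y_t$. Suppressing the argument $x$, define
$$u_t=\frac1T+\max_{P'\in\mathcal P_t}\mu^{P',\pi_t},\qquad\Lambda_t=\max_{\tau\le t}\frac{B_\tau}{u_\tau},\qquad\Lambda_0=0,$$
$$Z_t=\mathbb I_t\cdot\big([Y_t]_{B_t}-\psi(B_t)+2L_0\big),\qquad g_t=\frac{Z_t}{u_t}-c_1\iota^2(\Lambda_t-\Lambda_{t-1}).\tag{10}$$

**Algorithm 1: Best-of-both-worlds Learning with Unknown Moments**

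*Input:* $T,\delta,\varepsilon_0,L_0$, and a tolerance $\Theta\ge0$ (zero is allowed).

1. For $t=1,2,\dots$:
   - Compute $\pi_t$ from (7).
   - Draw a label and an index $i_t$, and play $\pi_{i_t}$.
   - If $t\ge2$ and (8) holds, go to step 2.
2. Discard all data, and run (9)–(10) for the remaining episodes.

## 4 Analysis

Both theorems hold on one event $\mathcal E$ of probability at least $1-\delta$, for known and for unknown transitions. Let $n_T(x)=\sum_{t=1}^T\mu_t(x)$, summed over both phases.

**Theorem 4.1 (Data-dependent Adversarial Bound).** *On $\mathcal E$, every tame policy $\pi$ satisfies*
$$\mathrm{Reg}_T(\pi)\lesssim\iota^4\Big(\sum_xL_x\,n_T(x)^{1/\varepsilon_x}+L\mathsf E+\iota LSA+\Theta\Big).$$

**Theorem 4.2 (Gap-dependent Bound).** *Suppose that some tame policy $\pi^\star$ has $\Delta(s,\pi^\star(s))=0$ for all nonterminal $s$. On $\mathcal E$, if $\mathcal C\le\Theta$, then*
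$$\max_\pi\mathrm{Reg}_T(\pi)\le c\,(\iota\,\mathcal G+\mathcal C)\log T,\qquad\mathcal G=\sum_x\bigg[\Big(\frac{L_x^{\varepsilon_x}}{\check\Delta(x)}\Big)^{\frac1{\varepsilon_x-1}}+\mathbb 1^U\Big\{\frac{L^2H^2S}{\check\Delta(x)}\Big\}\bigg],$$
*where $c$ depends only on $\min_x\varepsilon_x$.*

Thus $\Theta=0$ already gives a BOBW guarantee, and each pair is charged according to its own tail exponent. Bounds in expectation follow by taking $\delta=1/T$, since $|\mathrm{Reg}_T(\pi)|\le2HLT$.

**Corollary 4.3 (Regret Guarantees under a Common Moment Bound).** *Suppose that all pairs are tame, $\varepsilon_x=\varepsilon$ and $L_x=\sigma^{1/\varepsilon}$. Let $\mathcal X_0$ be the set of pairs with zero gap, let $q,\omega$ be as in Table 2, and put*
$$\mathsf R=\sigma^{1/\varepsilon}\big((SA)^{1-1/\varepsilon}(HT)^{1/\varepsilon}+\mathsf E+SA\big).$$
*For any $\Theta\le\mathsf R$, the adversarial regret is $\widetilde{\mathcal O}(\mathsf R)$. The stochastic regret is at most $c\,\iota\,\mathcal G\log T$, where*
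$$\mathcal G\le\sigma^q\big(\omega+|\mathcal X_0|(H/\Delta_{\min})^q\big)+\mathbb 1^U\big\{\sigma^{2/\varepsilon}H^2S(SA+H|\mathcal X_0|)/\Delta_{\min}\big\}.$$
*If $(\varepsilon,\sigma)$ is known and $\Theta=\mathsf R$, the regret is $\widetilde{\mathcal O}(\min\{\mathsf R,\,c(\mathcal G+\mathcal C)\})$ for every $\mathcal C$.*

**Proposition 4.4 (Lower Bounds).** *The following statements hold for the expected regret of any algorithm, even with known transitions.*

*(a) Suppose that the regret is at most $\varrho\in[1,T/8]$ on the two-armed bandit with constant losses $0$ and $1$. Then it is at least $T/4$ on some stochastic two-armed bandit with second moments at most $16\varrho$.*

*In (b) and (c), all $\varepsilon$-th moments are at most $1$, and the learner knows this.*

*(b) Let $A,H\ge2$, $\Delta\in(0,1/2]$ and $T\ge2(2\Delta)^{-\varepsilon/(\varepsilon-1)}$. There is a stochastic MDP with $S\asymp A^{H-2}$ and exactly one suboptimal pair, of gap $\Delta$, with the following property. Either the regret on it is at least $\frac{SA}{40}(2\Delta)^{-1/(\varepsilon-1)}$, or the regret is at least $\Delta T/4$ on another stochastic MDP with the same transitions.*

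*(c) For nominal losses $(0,0,1)$ on three arms and any $0<\mathcal C\le T^{1/\varepsilon}/2$, some corruption of size $\mathcal C$ forces regret at least $\mathcal C/4$.*

Part (a) shows that tameness cannot simply be dropped. Part (b) shows that optimal pairs must contribute to $\mathcal G$ once ties are allowed. On that instance $H=\mathcal O(\log S)$, so the heavy-tail part of $\mathcal G$ is tight up to logarithms. Part (c) rules out the dependence $\mathcal C^{1/\varepsilon}$ in the presence of ties.

*Proof sketch of Theorems 4.1 and 4.2.* The audit samples each pair at a constant rate throughout $W_t$. Hence $|W_t|\widetilde V'_t$ is a lower bound on the loss of every tame policy on that window, whatever the adversary does. A passed test therefore bounds the regret on $W_t$ by roughly the sum of the clipping levels. The fallback regret obeys the same bound, and $B_t(x)\lesssim L_x(\iota+n_T(x))^{1/\varepsilon_x}$.

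In the stochastic regime, the planner's larger constant $c_2$ puts its early estimates below those of the audit. Together with optimism for a clipped MDP, this prevents an alarm. The regret is then that of an optimistic planner, and estimation errors matter only after the first suboptimal action of an episode. Complete proofs are in Appendices B–D.

## 5 Conclusion

BOBW learning in heavy-tailed MDPs needs information about the lower tail only. The upper tails may be unknown and may differ across pairs, and optimal actions need not be unique. It remains open whether one such algorithm can also attain the $\mathcal C^{1/\varepsilon}$ rate, and avoid the charge for optimal pairs, when the optimal policy happens to be unique.

## A Additional Literature Review

**Best-of-both-worlds Online Learning.** Testing and then switching to an adversarial learner goes back to Bubeck & Slivkins (2012) and Auer & Chiang (2016). For bounded bandits, Ito (2021) and Jin et al. (2023) remove the uniqueness assumption.

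Several of our tools come from other settings.

- Replay at many time scales is used in non-stationary bandits (Auer et al., 2019; Chen et al., 2019). Sampling at a constant rate to dilute corruption is used by Gupta et al. (2019).
- The planner follows Jaksch et al. (2010). Its analysis uses the clipping argument of Simchowitz & Jamieson (2019), stopped at the first mistake as in Dann et al. (2021).
- The fallback uses the upper occupancy bounds of Jin et al. (2020). Its running-maximum bonus is in the spirit of Lee et al. (2020) and Foster et al. (2020).
- Proposition 4.4(b) is a heavy-tailed counterpart of the lower bound of Xu et al. (2021).

For bounded, purely adversarial losses, Li & Tsuchiya (2026) and Zhang (2026) attain regret $\widetilde{\mathcal O}(H\sqrt{SAT})$. Our transition term is larger by $\sqrt S$. It is of lower order in $T$ when $\varepsilon<2$.

**Online Learning with Heavy-tailed Losses.** The closest result on unknown moments is that of Chen et al. (2025), who combine a log-barrier with adaptive clipping in bandits. Genalti et al. (2024), Genalti & Metelli (2026) and Do & Nguyen (2026) study the limits of adaptation in bandits. Proposition 4.4(a) is a version of the impossibility argument of Genalti et al. (2024). Subtracting a bound on the clipping bias follows Zhao et al. (2025). Chen & Zhang (2024) treat adversarial MDPs with bounded losses of unknown range.

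## B Proofs of the Upper Bounds

We work on the event $\mathcal E$ of Appendix D.1. A *level* is an element of $\mathcal B$ that is at most $12LT^2$. Let $B^*(x)$ be the smallest element of $\mathcal B$ that is at least
$$L_x\Big(1+n_T(x)+\sum_{t=1}^T\mathbb I_t(x)\Big)^{1/\varepsilon_x}.$$
Then $B^*(x)\le6LT$. Lemma D.1 gives $\sum_t\mathbb I_t(x)\lesssim n_T(x)+\iota$, so
$$\sum_xB^*(x)\lesssim\sum_xL_xn_T(x)^{1/\varepsilon_x}+\iota LSA.\tag{11}$$
For the optimistic phase, define
$$\widetilde n_t(x)=\sum_{i<t}\mu^{\pi_i}(x),\qquad r_t(x)=\min\Big\{1,\frac{\iota J}{\widetilde n_t(x)}\Big\},\qquad\zeta_t(x)=12\sum_{\tau\le t}\frac{\xi_\tau(x)}{t-\tau+1}.$$
Summing the harmonic series gives $\sum_t\|\zeta_t\|\lesssim\mathcal C\log T$.

### B.1 Proof of the Main Results

*Proof of Theorem 4.1.* Let $t_0$ be the last episode of the optimistic phase. The episodes $2,\dots,t_0-1$ are partitioned by at most $\log_2T$ windows $W_t$, obtained by starting at $t=t_0-1$ and repeatedly replacing $t$ by $\lfloor t/2\rfloor$. The test was passed for each of them, so Lemma B.4 applies. Episodes $1$ and $t_0$ cost at most $2HL\le2SL$ each. Adding Lemma B.6 and using (11) proves the theorem. ∎

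*Proof of Theorem 4.2.* By Lemma B.5, no alarm is raised. By Lemma B.3(b), the weighted mean loss associated with $\mathcal D_t(x)$ is within $\zeta_t(x)$ of $\ell(x)$. Lemma B.2 therefore gives
$$\underline\ell_t\le\ell+\zeta_t\ \text{ at tame pairs},\qquad\underline\ell_t\ge\ell-\zeta_t-\mathcal O(L_xr_t^{\kappa_x})\ \text{ at all pairs}.$$
The first inequality and $P\in\mathcal P_t$ imply $\widetilde V_t(s)\le V^\star(s)+\|\zeta_t\|$. Combining this with the second inequality and (14) yields, for every $s$,
$$V^{\pi_t}(s;\Delta)=V^{\pi_t}(s;\ell)-V^\star(s)\le V^{\pi_t}(s;e_t^1+e_t^2)+2\|\zeta_t\|.\tag{12}$$
Here $e_t^1=c'L_xr_t^{\kappa_x}$ and $e_t^2=\mathbb 1^U\{c'HL\min\{1,\sqrt{Sr_t}\}\}$, for an absolute constant $c'$.

Consider a trajectory $x_0,\dots,x_{H-1}$ of $\pi_t$. Let $h_0$ be the first layer with a positive gap, with $h_0=H$ if there is none. Every later pair is reachable from $x_{h_0}$, so
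$$\sum_{h\ge h_0}\check\Delta(x_h)\le2\sum_h\Delta(x_h).$$
Apply (12) at the state in layer $h_0$ and take expectations. Use $e_t^k\le\check\Delta/8+e_t^k\mathbb 1\{e_t^k>\check\Delta/8\}$ for $k=1,2$. The two terms $\check\Delta/8$ together contribute at most $V^{\pi_t}(\Delta)/2$. Rearranging gives
$$V^{\pi_t}(\Delta)\le2\sum_{k=1}^2V^{\pi_t}\big(e_t^k\mathbb 1\{e_t^k>\check\Delta/8\}\big)+4\|\zeta_t\|.$$

Sum over $t$ and apply Lemma D.3 with $\theta=\check\Delta(x)/8$. The parameters $(F,\lambda,\kappa)$ are $(c'L_x,\iota J,\kappa_x)$ for $k=1$ and $(c'HL,S\iota J,1/2)$ for $k=2$. This bounds $\sum_tV^{\pi_t}(\Delta)$ by a multiple of $\iota J\mathcal G+\mathcal C\log T$, with a factor depending only on $\min_x\varepsilon_x$. Finally, Lemma B.3(a) gives, for any $\pi$,
$$\mathrm{Reg}_T(\pi)\le\sum_t\langle\mu_t,\Delta\rangle+2\mathcal C\le5\sum_tV^{\pi_t}(\Delta)+2\mathcal C.\qquad∎$$

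*Proof of Corollary 4.3.* Since $\sum_xn_T(x)=HT$, Hölder's inequality gives $\sum_xn_T(x)^{1/\varepsilon}\le(SA)^{1-1/\varepsilon}(HT)^{1/\varepsilon}$. The bound on $\mathcal G$ uses $\check\Delta\ge\Delta_{\min}/H$ on $\mathcal X_0$. For the last claim, use both theorems when $\mathcal C\le\mathsf R$, and Theorem 4.1 alone otherwise. ∎

### B.2 Heavy-tailed Estimator Properties

We fix a pair $x$ and suppress it where convenient.

**Lemma B.1 (Clipping levels).** *In both phases, $B_t\le B^*$. For any interval $W$ of episodes in one phase and any numbers $b_\tau\in[B_\tau,B^*]$,*
$$\sum_{\tau\in W}\big(\mu_\tau\ell_\tau-\mathbb I_\tau[Y_\tau]_{b_\tau}\big)\lesssim\iota B^*.$$

*Proof.* By (2) and the definition of $B^*$, sums over all episodes satisfy
$$\sum_\tau\mu_\tau v_\tau(B^*)\le(B^*)^2,\qquad\sum_\tau\mu_\tau|\ell_\tau-m_\tau(B^*)|\le B^*.$$
Apply Lemma D.1 to $\mathbb I_\tau[Y_\tau]_B$ for every level $B$, and take $B=B^*$. Its second inequality shows that $B^*$ satisfies the second condition in (5). The first condition holds because $L_0\le L_x$ and $\varepsilon_x\le\varepsilon_0$. Hence $B_t\le B^*$. The first inequality of Lemma D.1, used at both ends of $W$, proves the claim when all $b_\tau$ equal $B^*$.

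For each $B\in\mathcal B$, at most $10\iota+1$ visits of the phase have $B_\tau\le B<|Y_\tau|$. To see this, apply (5) at the last such visit: each earlier one contributes $B^2$. Consequently,
$$\sum_\tau\mathbb I_\tau\big|[Y_\tau]_{B^*}-[Y_\tau]_{b_\tau}\big|\le(10\iota+1)\sum_{B\in\mathcal B,\,B<B^*}B\le(10\iota+1)B^*.\qquad∎$$

Let $\mathcal D$ be $\mathcal D_t(x)$ or $\mathcal D'_t(x)$, let $N=|\mathcal D|$, and let $\underline\ell$ be the corresponding lower confidence bound. Let $p_\tau$ be the conditional probability that episode $\tau$ contributes to $\mathcal D$, and put $\nu=\sum_\tau p_\tau$. Write $\bar\ell$, $\bar m(B)$ and $\bar v(B)$ for the averages of $\ell_\tau$, $m_\tau(B)$ and $v_\tau(B)$ with weights $p_\tau/\nu$. If $\nu=0$, we put all weight on episode $t$ for $\mathcal D_t$, and use uniform weights on $W_t$ for $\mathcal D'_t$. Lemma D.1 gives $|N-\nu|\le\nu/2+7\iota$.

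**Lemma B.2 (Lower confidence bounds).** *If $N\ge1$, then every level $B$ satisfies*
$$N\widehat w(B)\asymp\sqrt{\iota\nu\bar v(B)}+\iota B,\qquad|\widehat m(B)-\bar m(B)|\le\tfrac12c_1\widehat w(B).\tag{13}$$
*The constants in the first relation do not depend on $c_1,c_2,c_3$. Moreover:*

*(a) $-2L_0\le\underline\ell\le L_x$, and $\underline\ell\le\bar\ell$ if $x$ is tame.*

*(b) If $N\ge1$, then $\underline\ell\ge\bar m(B)-\psi(B)-\mathcal O(\widehat w(B))$ for every level $B$.*

*(c) $\underline\ell\ge\bar\ell-\mathcal O(L_x\min\{1,\iota/\nu\}^{\kappa_x})$.*

*Proof.* The first relation in (13) follows from the second inequality of Lemma D.1. Next,
$$N(\widehat m-\bar m)=\Big(\sum_{y\in\mathcal D}[y]_B-\nu\bar m\Big)+(\nu-N)\bar m.$$
Both terms are $\mathcal O(\sqrt{\iota\nu\bar v}+\iota B)$, by Lemma D.1 and $|\bar m|\le\min\{B,\sqrt{\bar v}\}$. This proves (13) for large $c_1$.

(a) By (13), each candidate in the inner maximum of (6) is at most $\bar m(B)-\psi(B)$. Now use (2), (3), and the bound $\ell_\tau\ge-2L_0$ at tame pairs.

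(b) Let $B'$ be the cap used in (6). For $B\le B'$, the claim follows from (13). For $B>B'$, use the candidate $B'$. By (5), at most $10\iota$ observations exceed $B'$ in absolute value, so $|\widehat m(B')-\widehat m(B)|\le10\widehat w(B)$. Also $\widehat w(B')\le\widehat w(B)$ and $\psi(B')\le B'/N\le\widehat w(B)$. Applying (13) at $B$ gives the claim.

(c) If $\nu\le28\iota$, use $\bar\ell-\underline\ell\le3L_x$. Otherwise $N\ge\nu/4$. Apply (b) with the smallest level $B\ge L_x(\nu/\iota)^{1/\varepsilon_x}$. We have $\psi(B)\le L_x^{\varepsilon_x}B^{1-\varepsilon_x}$, because $L_0\le L_x\le B$ and $\varepsilon_x\le\varepsilon_0$. By (2) and (13), the quantities $|\bar m(B)-\bar\ell|$, $\psi(B)$ and $\widehat w(B)$ are all $\mathcal O(L_x(\iota/\nu)^{\kappa_x})$. ∎

**Lemma B.3 (Replay weights).**

*(a) For each $i$, the probabilities with which the replay rule selects $i_t=i$ sum over $t$ to at most $5$.*

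*(b) For $\mathcal D_t$, we have $\widetilde n_t/(3J)\le\nu\le4\widetilde n_t/J$ and $p_\tau\le6\nu/(t-\tau)$.*

*(c) For $\mathcal D'_t$, the probability $p_\tau$ is constant on $W_t$, and $\nu\ge\widetilde n_{2^j+1}/J$.*

*Proof.* (a) Each recent label contributes at most $1/J$, and each audit label at most $3/J$. There are at most $J$ labels of either kind. Unlabeled episodes contribute at most $1$.

(b) Put $l=t-\tau$ and $k=\lfloor\log_2l\rfloor$, so that $l/2<2^k\le l$. Then
$$p_\tau=\frac1{J2^k}\sum_{\max\{0,\tau-2^k\}<i\le\tau}\mu^{\pi_i}\le\frac{2\widetilde n_t}{Jl}.$$
Fix $i<t$ and put $d=t-i$. The term $\mu^{\pi_i}$ appears exactly when $l\le d<l+2^k$. This holds for all $l\in(2d/3,d]$, which gives at least $d/3$ appearances, each with coefficient at least $1/(Jd)$. It holds only if $l\in(d/2,d]$, which gives at most $d$ appearances, each with coefficient at most $4/(Jd)$. The bounds on $\nu$ follow, and the lower one gives the bound on $p_\tau$.

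(c) Here $p_\tau=\widetilde n_{2^j+1}/(J2^j)$ and $|W_t|\ge2^j$. ∎

We have $N_t\ge|\mathcal D_t|$, and part (b) gives $\widetilde n_t\lesssim J(|\mathcal D_t|+\iota)$. Hence $\min\{1,\iota/N_t\}\le\min\{1,\iota/|\mathcal D_t|\}\lesssim r_t$.

Let $\widetilde P_t$ be the kernel chosen in (7). The Bellman equations give $V^{\pi_t}(s;\underline\ell_t)-\widetilde V_t(s)=V^{\pi_t}(s;(P-\widetilde P_t)\widetilde V_t)$. Since $|\widetilde V_t(s)|\le H\widehat L_t$, Lemma D.2 yields
$$V^{\pi_t}(s;\underline\ell_t)-\widetilde V_t(s)\lesssim\mathbb 1^U\Big\{H\widehat L_t\,V^{\pi_t}\big(s;\min\{1,\sqrt{S_xr_t}\}\big)\Big\}.\tag{14}$$
Lemma B.2(a) shows that $\widehat L_t\le2L$.

### B.3 Bounding the Regret before an Alarm

**Lemma B.4.** *If no alarm is raised after episode $t\ge2$, the regret on $W_t$ against any tame policy is $\mathcal O(\iota^3(\sum_xB^*(x)+L\mathsf E+\Theta))$.*

*Proof.* By Lemmas B.2(a) and B.3(c), $|W_t|\underline\ell'_t\le\sum_{\tau\in W_t}\ell_\tau$ at tame pairs. Since $P\in\mathcal P_t$, every tame $\pi$ satisfies
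$$|W_t|\widetilde V'_t\le\sum_{\tau\in W_t}\langle\mu^\pi,\ell_\tau\rangle.$$
By Lemma B.1, $\sum_{\tau\in W_t}\langle\mu_\tau,\ell_\tau\rangle$ exceeds the double sum in (8) by at most $\mathcal O(\iota\sum_xB^*(x))$. The claim follows because (8) fails, $B_{t+1}\le B^*$ and $\widehat L_t\le2L$. ∎

### B.4 Bounding the Test Statistic

**Lemma B.5.** *If $\mathcal C\le\Theta$, no alarm is raised.*

*Proof.* Fix an episode $t\ge2$ of the optimistic phase and its audit index $j$. Put
$$\mathsf T=\iota^3\Big(\sum_xB_{t+1}(x)+\widehat L_t\mathsf E+\mathcal C\Big).$$
We show that the left side of (8) is $\mathcal O(\mathsf T)$, with a constant independent of $c_3$.

Let $m(B)$ and $v(B)$ be the clipped first and second moments of the nominal law, and let $\zeta'=|W_t|^{-1}\sum_{\tau\in W_t}\xi_\tau$. A subscript $i$ refers to the sample $\mathcal D_i$, and a prime to $\mathcal D'_t$. The maps $[y]_B$ and $[y]_B^2$ are Lipschitz with constants $1$ and $2B$. Lemma B.3 therefore gives
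$$|\bar m_i-m|\le\zeta_i,\qquad|\bar v_i-v|\le2B\zeta_i,\qquad|\bar m'-m|\le\zeta',\qquad|\bar v'-v|\le2B\zeta'.\tag{15}$$

**Step 1: The audit dominates the early plans.** Fix $i\le2^j$ and a pair $x$. We claim that $\underline\ell_i\le\underline\ell'_t+\mathcal O(\zeta_i+\zeta')$. This is clear if $\underline\ell_i=-2L_0$.

Otherwise $|\mathcal D_i|>c_2\iota/3$. Lemma B.3 gives $\nu'\ge\nu_i/4$, so for large $c_2$ we have $|\mathcal D_i|\asymp\nu_i$ and $|\mathcal D'_t|\asymp\nu'$. Let $B\le B_i\le B_{t+1}$ attain the maximum defining $\underline\ell_i$. By (13), (15) and the inequality $\sqrt{2Bz\iota/\nu'}\le z+B\iota/\nu'$ for $z\ge0$,
$$\widehat w'(B)\le c''\big(\widehat w_i(B)+\zeta_i+\zeta'\big),$$
where $c''$ does not depend on $c_1$ or $c_2$. Equations (13) and (15) also give
$$\underline\ell_i\le m(B)-\psi(B)-\tfrac12c_2\widehat w_i(B)+\zeta_i,\qquad\underline\ell'_t\ge m(B)-\psi(B)-\tfrac32c_1\widehat w'(B)-\zeta'.$$
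The claim follows once $c_2\ge3c''c_1$. Since $\mathcal P_t\subseteq\mathcal P_i$,
$$\widetilde V_i\le\widetilde V'_t+\mathcal O(\|\zeta_i\|+\|\zeta'\|)\qquad(i\le2^j).\tag{16}$$

**Step 2: The planner is optimistic for a clipped MDP.** Define
$$\ell^\circ(x)=\max\Big\{-2L_0,\ \max_{B\in\mathcal B,\,B\le B_{t+1}(x)}\big(m(x,B)-\psi(B)\big)\Big\},\qquad V^\circ=\min_\pi V^\pi(\ell^\circ).$$
For every $i\le t$ and every pair, tame or not,
$$\ell^\circ-\zeta_i-\mathcal O(B_{t+1}r_i)\le\underline\ell_i\le\ell^\circ+\zeta_i.\tag{17}$$
The upper bound follows from (13), (15) and $B_i\le B_{t+1}$. For the lower bound, first note that $\ell^\circ-\underline\ell_i\le3B_{t+1}$ always. If $\mathcal D_i$ is nonempty, (5) gives $\widehat w_i(B)\lesssim\iota B_{t+1}/|\mathcal D_i|$ for all $B\le B_{t+1}$. Now apply Lemma B.2(b), (15), and $\min\{1,\iota/|\mathcal D_i|\}\lesssim r_i$.

Put $d_i=V^{\pi_i}(\ell^\circ)-\widetilde V_i+\|\zeta_i\|$. By (17), $\widetilde V_i\le V^\circ+\|\zeta_i\|$. Hence
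$$0\le V^{\pi_i}(\ell^\circ)-V^\circ\le d_i,\qquad V^\circ-\widetilde V_i\le d_i.\tag{18}$$
Lemma D.3 gives $\sum_i\mu^{\pi_i}(x)r_i(x)\lesssim\iota^3$. Together with (23), it also gives
$$\sum_iV^{\pi_i}\big(\min\{1,\sqrt{S_xr_i}\}\big)\lesssim SA+\iota S\sqrt{AT}.$$
Thus (14) and (17) imply $\sum_{i\le t}d_i\lesssim\mathsf T$.

**Step 3: Combining the bounds.** Average (16) and the second inequality of (18) over $i\le2^j$. Since $|W_t|\le2^{j+1}$ and $|W_t|\,\|\zeta'\|\le\mathcal C$,
$$|W_t|(V^\circ-\widetilde V'_t)\lesssim\mathsf T.$$
The first inequality of (18) and Lemma B.3(a) give
$$\sum_{\tau\in W_t}\big(\langle\mu_\tau,\ell^\circ\rangle-V^\circ\big)\le5\sum_{i\le t}d_i\lesssim\mathsf T.$$
Finally, fix $x$ and take $B=B_{t+1}(x)$. By Lemma D.1 and (5),
$$\sum_{\tau\in W_t}\mathbb I_\tau[Y_\tau]_B\le\sum_{\tau\in W_t}\mu_\tau m_\tau(B)+\mathcal O(\iota B)\le\sum_{\tau\in W_t}\mu_\tau(\ell^\circ+\xi_\tau)+\mathcal O(\iota B).$$
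The last step uses $m_\tau(B)\le\ell^\circ+\psi(B)+\xi_\tau$ and $\psi(B)\sum_{\tau\le t}\mu_\tau\lesssim\psi(B)(N_{t+1}+\iota)\lesssim\iota B$. Summing over $x$ and adding the three displays bounds the left side of (8) by $\mathcal O(\mathsf T)$. ∎

### B.5 Bounding the Fallback Regret

**Lemma B.6.** *The regret of the fallback phase against any tame policy is $\mathcal O(\iota^3\sum_xB^*(x)+LSA+\iota^2L\mathsf E)$.*

*Proof.* All sums over time run over this phase. Fix a pair. We have $|Z_t|\le3B_t$. For each level $B$, apply (5) at the last episode with $B_t=B$. Since $\varepsilon_0\le2$, it gives $L_0^2N_t\le B^2$, and hence
$$\sum_{t:B_t=B}Z_t^2\lesssim\iota B^2.\tag{19}$$

**The comparator.** Let $\Lambda$ be the final value of $\Lambda_t$. When $B_t=B$, we have $B/u_t\le\min\{\Lambda,BT\}$ and $B\le2\Lambda$. By (19),
$$\sum_t(Z_t/u_t)^2\lesssim\iota\sum_{B\in\mathcal B,\,B\le2\Lambda}\min\{\Lambda,BT\}^2\lesssim\iota^2\Lambda^2.$$
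Apply Lemma D.1 to $(Z_t/u_t)\mathbb 1\{\Lambda_t\le b\}$ for every level $b$. The indicator is predictable, and the increments are at most $3b$ in absolute value. Choosing $b\in[\Lambda,2\Lambda]$ gives $\sum_t(Z_t-\mathbb E_tZ_t)/u_t\le c_1\iota^2\Lambda$.

At a tame pair, $\mathbb E_tZ_t\le\mu_t(\ell_t+2L_0)$, where $\ell_t+2L_0\ge0$ and $\mu_t\le u_t$. Therefore
$$\sum_tg_t\le\sum_t(\ell_t+2L_0)\qquad\text{at tame pairs}.\tag{20}$$

**The FTRL regret.** Put $\bar y_t=y_t+1/T\le u_t$. Whenever $\Lambda_t$ increases, it equals $B_t/u_t$, so
$$\bar y_t(\Lambda_t-\Lambda_{t-1})\le B_t(1-\Lambda_{t-1}/\Lambda_t).$$
While $B_t=B$, the value $\Lambda_t$ stays in $[B/2,BT]$. The factors $1-\Lambda_{t-1}/\Lambda_t$ thus sum to at most $1+\log(2T)$ over these episodes. Summing over levels gives
$$\sum_t\bar y_t(\Lambda_t-\Lambda_{t-1})\lesssim\iota B^*.\tag{21}$$
Also $|\bar y_tg_t|\le(3+c_1\iota^2)B_t\le\beta_t/2$. By (19) and (21), $\sum_t(\bar y_tg_t)^2/\beta_t\lesssim\iota^3B^*$. Lemma D.4 now gives
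$$\sum_t\langle y_t-\mu^\pi,g_t\rangle\lesssim\iota^3\sum_xB^*(x).\tag{22}$$

**The learner.** For each pair,
$$\mu_t(\ell_t+2L_0)-y_tg_t=\big(\mu_t(\ell_t+2L_0)-Z_t\big)+\Big(1-\frac{y_t}{u_t}\Big)Z_t+c_1\iota^2y_t(\Lambda_t-\Lambda_{t-1}).$$
The first term sums to at most $\mathcal O(\iota B^*)$. This follows from Lemma B.1, from $\psi(B_t)\le B^*/\max\{1,N_t\}$, and from
$$L_0\Big|\sum_t(\mu_t-\mathbb I_t)\Big|\lesssim L_0(\sqrt{\iota n_T}+\iota)\lesssim\iota B^*.$$
The second term has conditional mean at most $3L(u_t-y_t)$. Its total deviation from these means is $\mathcal O(\iota B^*)$, by (19) and Lemma D.1, used with the indicator $\mathbb 1\{B_t\le b\}$ at the level $b=B^*$. The third term sums to $\mathcal O(\iota^3B^*)$ by (21).

It remains to sum $u_t-y_t$. Since $N_t+\iota\gtrsim\sum_{\tau<t}\mu_\tau$, Lemmas D.2 and D.3 and (23) give
$$\sum_{t,x}(u_t(x)-y_t(x))\lesssim SA+\iota^2\mathsf E.$$
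Combine these bounds with (20) and (22). The shift $2L_0$ cancels, because $\mu_t$ and $\mu^\pi$ both have total mass $H$. ∎

## C Proofs of the Lower Bounds

*Proof of Proposition 4.4.* Start from an instance with constant losses. Modify it by replacing the loss at one pair $x$ by another value, independently with probability $p$ in each episode. Let $n_x$ be the expected number of visits to $x$ in the original instance. Under the natural coupling, the two histories differ with probability at most $pn_x$.

If $n_x\le1/(4p)\le T/8$, Markov's inequality shows that, with probability at least $1/2$, the modified run misses $x$ in at least $T/2$ episodes. The expected number of misses is then at least $T/4$.

(a) The second arm has $n_x\le\varrho$. Take $p=1/(4\varrho)$ and replacement value $1-2/p$. The new mean is $-1$, and the second moment is $4/p-3\le16\varrho$. Each miss costs $1$.

(b) At $s_0$, one action has loss $\Delta$ and leads to the root of a complete $A$-ary tree occupying layers $1,\dots,H-1$. The other actions lead to a chain with one state per layer. Transitions are deterministic, and all other losses are zero. Then $S\le H+1+2A^{H-2}\le5A^{H-2}$, so the last tree layer has $A^{H-1}\ge SA/5$ pairs.

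Let $p=(2\Delta)^{\varepsilon/(\varepsilon-1)}$. If all of these pairs have $n_x>1/(4p)$, the regret is
$$\Delta\sum_xn_x\ge\frac{SA}{40}(2\Delta)^{-1/(\varepsilon-1)}.$$
Otherwise, modify one with $n_x\le1/(4p)$, using the value $-p^{-1/\varepsilon}$. Its $\varepsilon$-th moment is $1$ and its mean is $-2\Delta$. Each miss then costs at least $\Delta$.

(c) One of the two tied arms has $n_x\le T/2$. Modify it with $p=(\mathcal C/T)^{\varepsilon/(\varepsilon-1)}\le1/(4T)$ and value $-p^{-1/\varepsilon}$. Its mean becomes $-\mathcal C/T$, and the total corruption is $\mathcal C$. The histories differ with probability at most $1/4$, so the expected number of misses is at least $T/4$. Each costs at least $\mathcal C/T$. ∎

## D Auxiliary Lemmas

### D.1 Concentration and the Good Event

**Lemma D.1 (A Freedman-type inequality).** *Let $X_1,\dots,X_T$ be adapted with $|X_\tau|\le b$. Put $\Sigma_t=\sum_{\tau\le t}\mathbb E_\tau X_\tau^2$. With probability at least $1-4(\log_2T+2)e^{-\iota}$, for all $t\le T$,*
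$$\Big|\sum_{\tau\le t}(X_\tau-\mathbb E_\tau X_\tau)\Big|\le3\sqrt{\iota\Sigma_t}+2\iota b,\qquad\Big|\sum_{\tau\le t}X_\tau^2-\Sigma_t\Big|\le\frac{\Sigma_t}2+7\iota b^2.$$

*Proof.* For $0<\eta\le1/(2b)$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ shows that
$$\exp\Big(\pm\eta\sum_{\tau\le t}(X_\tau-\mathbb E_\tau X_\tau)-\eta^2\Sigma_t\Big)$$
is a supermartingale. By Ville's inequality, the deviation is at most $\eta\Sigma_t+\iota/\eta$ for all $t$, except with probability $2e^{-\iota}$. Take a union bound over $\eta=2^{-k}/b$ for $1\le k\le\lceil\log_2T\rceil+1$, and use the largest such $\eta\le\sqrt{\iota/\Sigma_t}$. This proves the first bound. Applying it to $X_\tau^2$ and using the AM–GM inequality proves the second. ∎

The second bound allows $\Sigma_t$ to be replaced by $\sum_{\tau\le t}X_\tau^2$ in the first, at the cost of a constant.

Let $\mathcal E$ be the event that Lemma D.1 holds for all sequences to which it is applied in Appendices B and D.2. A sequence attached to a phase is set to zero outside that phase. Each sequence is specified by a phase, a pair, and at most one each of an episode, a next state and a level. Since $L\le2^TL_0$, there are $\mathcal O(T)$ levels. The number of sequences is thus polynomial in $SAT$, and $\mathbb P(\mathcal E)\ge1-\delta$ for large $c_0$.

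### D.2 Transition Concentration and Occupancy Comparison

The following estimates are of the type proved by Jin et al. (2020).

**Lemma D.2.** *Let $z(x)=\min\{1,\iota/N_t(x)\}$. On $\mathcal E$, we have $P\in\mathcal P_t$, and every $P'\in\mathcal P_t$ satisfies $\|P'(\cdot|x)-P(\cdot|x)\|_1\lesssim\min\{1,\sqrt{S_xz(x)}\}$. Moreover, every Markov policy $\pi$ satisfies*
$$\sum_x\max_{P'\in\mathcal P_t}|\mu^{P',\pi}(x)-\mu^\pi(x)|\lesssim V^\pi\big(H\sqrt{S_xz}+H^2S^2z\big).$$

*Proof.* Apply Lemma D.1 to the next-state indicators at successive visits to $x$. After $N$ visits, it gives $|\widehat P-P|\le3\sqrt{P\iota/N}+2\iota/N$, and hence $\widehat P+\iota/N\asymp P+\iota/N$. Thus $P\in\mathcal P_t$ for large $c_1$, and every $P'\in\mathcal P_t$ satisfies
$$|P'(s'|x)-P(s'|x)|\lesssim\eta(x,s'):=\sqrt{P(s'|x)z(x)}+z(x).$$
Summing over $s'$, and using the trivial bound $2$, proves the $\ell_1$ estimate.

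Let $\mu'(s|s')$ and $\mu(s|s')$ be the probabilities that $\pi$ reaches $s$ from $s'$ under $P'$ and $P$. The AM–GM inequality gives $P'\le(1+1/H)P+\mathcal O(Hz)$. Backward induction, using $\mu'\le1$, then gives
$$\mu'(s|s')\lesssim\mu(s|s')+\min\{1,HS\,V^\pi(s';z)\}.$$
Changing the kernel one layer at a time gives the identity
$$\mu'(s|s_0)-\mu(s|s_0)=\sum_{x,s'}\mu^\pi(x)\big(P'(s'|x)-P(s'|x)\big)\mu'(s|s').$$
Hence the sum in the lemma is at most a constant times
$$\sum_{x,s'}\mu^\pi(x)\eta(x,s')\big(H+S\min\{1,HS\,V^\pi(s';z)\}\big).$$
The term $H$ contributes at most $V^\pi(H\sqrt{S_xz}+HSz)$. For the other term, use $\eta\lesssim P+z$. The part with $P$ contributes at most $H^2S^2V^\pi(z)$, and the part with $z$ at most $S^2V^\pi(z)$. ∎

### D.3 Summation Bounds

**Lemma D.3.** *Let $a_t\in[0,1]$ and $M_t=\sum_{\tau<t}a_\tau$. Every nonincreasing $f\ge0$ satisfies*
$$\sum_{t\le T}a_tf(M_t)\le f(0)+\int_0^{M_{T+1}}f.$$
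*In particular, let $e(n)=F\min\{1,(\lambda/n)^\kappa\}$ with $\lambda\ge1$ and $0<\kappa\le1/2$. For $f=e\,\mathbb 1\{e>\theta\}$, the sum is at most $3\lambda F(F/\theta)^{1/\kappa-1}$.*

*Proof.* We have $a_tf(M_t)\le\int_{M_t}^{M_{t+1}}f+f(M_t)-f(M_{t+1})$, and these bounds telescope. For the second claim, $f=0$ if $\theta\ge F$. Otherwise $f$ vanishes beyond $\lambda(F/\theta)^{1/\kappa}$, and it suffices to integrate $F(\lambda/n)^\kappa$ up to that point. ∎

If nonnegative numbers $M(x)$ sum to at most $T$ in every layer, the Cauchy–Schwarz inequality gives
$$\sum_x\sqrt{S_xM(x)}\le\sum_{h<H}\sqrt{|\mathcal S_h||\mathcal S_{h+1}|AT}\le S\sqrt{AT}.\tag{23}$$

### D.4 FTRL on Shrinking Sets

**Lemma D.4.** *Run (9) for $n$ episodes, and put $\bar y_t=y_t+1/T$. If $|\bar y_t(x)g_t(x)|\le\beta_t(x)/2$ for all $t,x$, then every $y\in\mathcal K_n$ satisfies*
$$\sum_{t\le n}\langle y_t-y,g_t\rangle\le\log(2T)\sum_x\beta_n(x)+\sum_{t\le n}\sum_x\frac{(\bar y_t(x)g_t(x))^2}{\beta_t(x)}.$$

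*Proof.* Let $\Phi_t$ be the objective in (9). For $y'\in\mathcal K_t$, put $\rho=(y'+1/T)/\bar y_t$ and $z=\bar y_tg_t/\beta_t$, coordinatewise. First-order optimality of $y_t$ gives
$$\Phi_t(y')-\Phi_t(y_t)\ge\sum_x\beta_t(\rho-1-\log\rho).$$
For $|z|\le1/2$ and $\rho>0$,
$$z(1-\rho)-(\rho-1-\log\rho)\le z-\log(1+z)\le z^2.$$
Therefore
$$\Phi_t(y')+\langle y',g_t\rangle\ge\Phi_t(y_t)+\langle y_t,g_t\rangle-\sum_x\frac{(\bar y_tg_t)^2}{\beta_t}.$$
Use $y'=y_{t+1}$ for $t<n$ and $y'=y$ for $t=n$. Both choices are allowed because the sets are nested. The regularizer is nonnegative and nondecreasing in $t$, so $\Phi_{t+1}\ge\Phi_t+\langle\cdot,g_t\rangle$ and $\Phi_1\ge0$. The inequalities telescope, and the final regularizer is at most $\log(2T)\sum_x\beta_n(x)$. ∎
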